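\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pb}{\overline{\psi}}
\newcommand{\Cm}{C_{\min}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}
\newcommand{\one}{\mathbf{1}}

\title{A Primal Proof of Sample Complexity Guarantees for Learning
Graphical Games with Nonparametric Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Barik and Honorio that
$\ell_1$-regularized regression recovers the graph and the payoffs of a
continuous-action graphical game from logarithmically many samples. The proof
compares the objective at a minimizer with its value at two explicit feasible
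points, and uses one scalar tail bound. It needs no optimality conditions, dual
variables or matrix concentration. For $d$ in-neighbors and $r$ basis functions,
it also lowers the factor $r^3d^3$ in the sample size to $r^2d^2$. The original
statement leaves several relations among its parameters implicit, and some need
correction. We state them explicitly and show by examples that they cannot be
dropped.
\end{abstract}

\section{Introduction}
A graphical game \cite{KLS} describes a population of strategic players, each of
whom is directly affected by only a few others. A directed graph records who
affects whom.

\paragraph{Learning Graphical Games.}
Algorithms that compute equilibria take the graph and the payoffs as input. When
these are unknown, they must first be estimated from observed play. Barik and
Honorio \cite{BH} consider continuous actions and payoffs that are sums of
nonparametric pairwise terms. They truncate a basis expansion of each term and
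fit the remaining coefficients by least squares, with both an $\ell_1$ penalty
and an $\ell_1$ budget. Their Theorem~1 asserts that this rejects every
non-neighbor, recovers the exact graph and approximates every payoff. Their
argument constructs a primal-dual witness. It rests on six lemmas, which give the
Karush--Kuhn--Tucker (KKT) conditions, eigenvalue and incoherence bounds for a
randomly perturbed Gram matrix, and three groups of noise estimates.

\paragraph{Related Work.}
The estimator is a Lasso with an added constraint. Support recovery for the Lasso
under incoherence is classical \cite{Fuchs,Tropp06,ZY,W}. The primal-dual witness
proof of Wainwright \cite{W} solves a restricted problem, computes a subgradient
from the KKT system, checks strict dual feasibility, and transfers the conclusion
to all minimizers. Van de Geer and B\"uhlmann \cite[Lemmas 6.1 and 6.2]{GB} give
a shorter argument, stated there without noise, by block elimination in the KKT
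system. In our setting, either route also needs a Lagrange multiplier for the
budget.

The closest work to ours is that of Tropp. The deterministic condition under
which we exclude non-neighbors is the one he obtained for the unconstrained
problem \cite[Theorem 8]{Tropp06}. Our way of reaching it adapts his proof for
noiseless basis pursuit \cite[Theorem 3.3]{Tropp04}, in which rewriting a
representation in terms of the correct columns lowers its $\ell_1$ norm. Two more
ingredients are standard: testing the noise against projected columns \cite{W},
and the basic inequality for the Lasso \cite[Lemma 2.1]{GB}. We do not invoke any
of these results in the proof.

\paragraph{Contribution.}
We apply Tropp's substitution directly to the noisy, penalized and constrained
objective. Each column of a non-neighbor is replaced by its projection onto the
span of the neighbors' columns. This saves more in penalty than it can cost in
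squared error. It also lowers the $\ell_1$ norm, so the budget needs no separate
treatment. The resulting analysis has three features.
\begin{enumerate}
\item {\bf Simplicity -} The triangle inequality and the expansion of a square
replace the KKT system and the dual construction.
\item {\bf Sample complexity -} For the same estimator and observations, we obtain
all three conclusions with $r^2d^2\log(rn)$ in place of $r^3d^3\log(rn)$, under a
weaker minimum weight assumption.
\item {\bf Explicit conditions -} We give all constants and the failure
probability. Section~\ref{sec:compare} explains which readings of the original
statement follow and which are false.
\end{enumerate}

\section{Preliminaries}
This section recalls the setting of \cite{BH} and writes it as a linear model.

\subsection{Notation}
There are $n\ge2$ players. Player $i$ takes action $x_i$ and has a set $S_i$ of at
most $d$ in-neighbors. Subscripts on vectors and matrices denote restriction to
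index sets. For a matrix $A$, $\|A\|_{\infty,\infty}$ is the largest $\ell_1$ norm
of a row. On $\R^N$ we use $\ip{v}{w}=\frac1N\sum_t v_tw_t$ and
$\|v\|_N^2=\ip{v}{v}$.

\subsection{Model}
The payoff of player $i$ is a sum of pairwise terms,
\begin{equation}\label{eq:model}
u_i(x)=\sum_{j\in S_i}\sum_{k\ge1}\beta^*_{ijk}\,\psi_k(x_i,x_j).
\end{equation}
The orthonormal basis functions satisfy $|\psi_k|\le\pb$, and the coefficients are
absolutely summable. We set $\beta^*_{ijk}=0$ for $j\notin S_i$.

Fix a player $i$ and a truncation level $r$. Coefficient vectors are indexed by
the $r(n-1)$ pairs $a=(j,k)$ with $j\ne i$ and $1\le k\le r$. We write $\beta^*$
for the vector of true coefficients with these indices, and $\beta_{j\cdot}\in\R^r$
for the block of $\beta$ belonging to player $j$. Put
\[
S=S_i\times\{1,\dots,r\},\qquad
\tau=\sum_{j\in S_i}\sum_{k>r}|\beta^*_{ijk}|.
\]
Thus $\beta^*$ is supported on $S$, $|S|\le rd$, and $\tau$ is the weight lost by
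truncation.

\subsection{Sampling Mechanism}
We are given joint actions $x^1,\dots,x^N$, and we condition on them throughout.
They may be Nash equilibria, but the proof does not require it. The payoff
observed at $x^t$ is
\[
y_t=\sum_{j\in S_i}\sum_{k\ge1}\beta^*_{ijk}
\big(\psi_k(x^t_i,x^t_j)+\gamma_{tjk}\big).
\]
The $\gamma_{tjk}$ are independent, centered and sub-Gaussian:
$\mathbb{E}\exp(\theta\gamma_{tjk})\le\exp(\theta^2\sigma^2/2)$ for all
$\theta\in\R$. Let $\Psi$ be the $N\times r(n-1)$ matrix whose column $\Psi_a$,
for $a=(j,k)$, has entries $\psi_k(x_i^t,x_j^t)$. Then
\begin{equation}\label{eq:linear}
y=\Psi\beta^*+e,\qquad
e_t=\underbrace{\sum_{j\in S_i}\sum_{k>r}\beta^*_{ijk}\psi_k(x_i^t,x_j^t)}_{b_t}
+\underbrace{\sum_{j\in S_i}\sum_{k\ge1}\beta^*_{ijk}\gamma_{tjk}}_{w_t}.
\end{equation}
The noise appears only in $e$, so there is no random matrix to control.

\paragraph{Estimation.}
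From a coefficient vector $\bh$ we read off the estimates
\[
\widehat S_i=\{j:\bh_{j\cdot}\ne0\},\qquad
\widehat u_i(x)=\sum_{j\ne i}\sum_{k\le r}\bh_{jk}\,\psi_k(x_i,x_j).
\]

\section{Theoretical Results}
For $\lambda,C>0$, the estimator of \cite{BH} is a solution $\bh$ of the convex
quadratic program
\begin{equation}\label{eq:prog}
\min_{\|\beta\|_1\le C}F(\beta),\qquad
F(\beta)=\|y-\Psi\beta\|_N^2+\lambda\|\beta\|_1 .
\end{equation}
A solution exists by compactness.

\subsection{Assumptions}
Let $H=\frac1N\Psi^{\top}\Psi$. The first two assumptions are those of \cite{BH}.

\begin{assumption}\label{as:pd}
The smallest eigenvalue of $H_{SS}$ is at least $\Cm>0$.
\end{assumption}

\begin{assumption}\label{as:inc}
$\|H_{S^cS}H_{SS}^{-1}\|_{\infty,\infty}\le1-\alpha$, where $0<\alpha<1$.
\end{assumption}

\begin{assumption}\label{as:min}
$\|\beta^*_{j\cdot}\|_2>2\lambda\sqrt{rd}/\Cm$ for every $j\in S_i$.
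\end{assumption}

The third assumption of \cite{BH} asks that each of the $r$ entries of
$\beta^*_{j\cdot}$ exceed $\Delta=\frac{2\lambda}{\Cm}(2\sqrt d+|S_i|^{-1/2})$ in
magnitude. This gives $\|\beta^*_{j\cdot}\|_2>\sqrt r\,\Delta$, and hence implies
Assumption~\ref{as:min}.

\subsection{Primal Substitution Method}\label{sec:primal}
We state the theorem and then prove its three claims in order. Players are treated
separately, so the parameters could depend on $i$. We take them equal to lighten
the notation.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $\epsilon=3\pb\,rd\lambda/\Cm$. Suppose that every player has a
payoff of the form \eqref{eq:model} and satisfies Assumptions
\ref{as:pd}--\ref{as:min}, and that $C$ and $r$ are large enough that
\begin{equation}\label{eq:large}
\|\beta^*\|_1\le C,\qquad \pb^2\tau\le\alpha\lambda/4 .
\end{equation}
Then, outside an event of probability at most
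\begin{equation}\label{eq:prob}
2rn^2\exp\Big(-\frac{N\alpha^2\lambda^2}{33\,\pb^2\sigma^2C^2}\Big),
\end{equation}
problem \eqref{eq:prog} has a unique solution for every player $i$, and:
\begin{enumerate}
\item Every non-neighbor is rejected: $\bh_{j\cdot}=0$ for $j\notin S_i$.
\item The graph is recovered exactly: $\widehat S_i=S_i$.
\item The payoff is recovered uniformly: $\sup_x|\widehat u_i(x)-u_i(x)|\le\epsilon$.
\end{enumerate}
In particular, for $0<\eta<1$, these claims hold with probability at least $1-\eta$
once
\begin{equation}\label{eq:N}
N\ge\frac{297\,\pb^2}{\alpha^2\Cm^2}\cdot
\frac{\pb^2\sigma^2C^2r^2d^2}{\epsilon^2}\,\log\frac{2rn^2}{\eta}.
\end{equation}
\end{theorem}

Fix a player. If $S_i$ is empty, then $y=0$ and $\bh=0$, and the claims hold. So
assume that $S_i$ is nonempty. The diagonal entries of $H$ are at most $\pb^2$,
hence $\Cm\le\pb^2$. Also $C\ge\|\beta^*\|_1>2\lambda/\Cm$ by
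Assumption~\ref{as:min}. Thus \eqref{eq:large} gives
\begin{equation}\label{eq:tau}
\tau\le\frac{\lambda}{4\Cm}\le\frac C8 .
\end{equation}

Let $V$ be the span of the columns $\Psi_a$ with $a\in S$. For $a\notin S$,
decompose $\Psi_a$ orthogonally as
\[
\Psi_a=\Psi_Sc_a+v_a,\qquad c_a=H_{SS}^{-1}H_{Sa},\qquad v_a\perp V .
\]
Assumption~\ref{as:inc} says exactly that $\|c_a\|_1\le1-\alpha$. For $a\in S$, put
$v_a=\Psi_a$. In both cases $\|v_a\|_N\le\|\Psi_a\|_N\le\pb$.

Given a feasible $\beta$, move its weight onto $S$ by setting
\[
\beta'_S=\beta_S+\sum_{a\notin S}\beta_ac_a,\qquad \beta'_{S^c}=0 .
\]
By the triangle inequality,
\begin{equation}\label{eq:l1}
\|\beta'\|_1\le\|\beta\|_1-\alpha\|\beta_{S^c}\|_1 ,
\end{equation}
so $\beta'$ is feasible. Moreover $\Psi\beta=\Psi\beta'+z$, where
$z=\sum_{a\notin S}\beta_av_a$ is orthogonal to $V$. The residual $y-\Psi\beta'$
differs from $e$ by $\Psi(\beta^*-\beta')\in V$. Therefore
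\[
\|y-\Psi\beta\|_N^2=\|y-\Psi\beta'\|_N^2-2\ip{e}{z}+\|z\|_N^2 .
\]
Dropping $\|z\|_N^2$ and using \eqref{eq:l1}, we obtain
\begin{equation}\label{eq:key}
F(\beta)-F(\beta')\ \ge\ \sum_{a\notin S}
\big(\alpha\lambda-2|\ip{e}{v_a}|\big)\,|\beta_a| .
\end{equation}
The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:noise}
Under the hypotheses of Theorem~\ref{thm:main}, every fixed $v\in\R^N$ with
$\|v\|_N\le\pb$ satisfies
\[
\Pr\big(2|\ip{e}{v}|\ge\alpha\lambda\big)\le
2\exp\Big(-\frac{N\alpha^2\lambda^2}{33\,\pb^2\sigma^2C^2}\Big).
\]
\end{lemma}
\noindent(The proof is a Chernoff bound, given in Appendix~\ref{app:noise}.)

\medskip
The vectors $v_a$ do not depend on the noise, and there are fewer than $rn^2$ of
them over all players. By a union bound, outside an event of probability at most
\eqref{eq:prob},
\begin{equation}\label{eq:event}
2|\ip{e}{v_a}|<\alpha\lambda\qquad\text{for every player and every index }a .
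\end{equation}
Assume \eqref{eq:event} from now on. If $\beta_{S^c}\ne0$, the right side of
\eqref{eq:key} is positive, so $\beta$ is not a minimizer. Every minimizer is
therefore supported on $S$, which proves claim~1. On vectors supported on $S$, $F$
is strictly convex by Assumption~\ref{as:pd}, so the minimizer is unique.

\subsection{Estimation Error}
The second comparison is with $\beta^*$, which is feasible by \eqref{eq:large}. The
error $h=\bh-\beta^*$ is supported on $S$. Expanding $F(\bh)\le F(\beta^*)$ and
using Assumption~\ref{as:pd} and \eqref{eq:event}, we get
\[
\Cm\|h\|_2^2\le\|\Psi h\|_N^2\le2\ip{e}{\Psi h}+\lambda\|h\|_1
\le2\lambda\|h\|_1\le2\lambda\sqrt{rd}\,\|h\|_2 .
\]
Hence
\begin{equation}\label{eq:err}
\|h\|_2\le\frac{2\lambda\sqrt{rd}}{\Cm},\qquad \|h\|_1\le\frac{2\lambda rd}{\Cm}.
\end{equation}
If $\bh_{j\cdot}=0$ for some $j\in S_i$, then $\|\beta^*_{j\cdot}\|_2\le\|h\|_2$,
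contrary to Assumption~\ref{as:min}. Together with claim~1, this proves claim~2.

\subsection{Recovering Payoffs}
For every joint action $x$, \eqref{eq:err} and \eqref{eq:tau} give
\[
|\widehat u_i(x)-u_i(x)|\le\pb\,(\|h\|_1+\tau)
\le\frac{\pb\lambda}{\Cm}\Big(2rd+\frac14\Big)\le\epsilon .
\]
This is claim~3. Substituting $\lambda=\Cm\epsilon/(3\pb rd)$ into \eqref{eq:prob}
gives \eqref{eq:N} and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Comparison with the Original Statement}\label{sec:compare}
Theorem~1 of \cite{BH} asserts the same three claims when $N$ is of order
\begin{equation}\label{eq:NBH}
\frac{\pb^2\sigma^2C^2\,\delta\,r^3d^3}{\epsilon^2}\log(rn)
\end{equation}
and $\lambda>g$. Here $\delta>0$ is a parameter associated with the truncation, and
\[
g=\frac{10\sqrt2\,\pb}{\sqrt N}\,\max\big(2\sqrt{d\delta},\,\sigma C\big)\,
\max\Big(\sqrt{\log d},\,\frac{\sqrt{\log(n-d)}}{1-\alpha/2}\Big).
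\]
Take $\eta=1/n$, and let the constant in front of \eqref{eq:NBH} depend on
$\alpha$, $\pb/\Cm$ and $\delta$. Then \eqref{eq:NBH} implies \eqref{eq:N} with a
factor $rd$ to spare, and $\lambda>g$ is not needed as a separate hypothesis. We
now account for each condition that we have made explicit. The examples are in
Appendix~\ref{app:ex} and play no part in the proof.

\paragraph{Budget.}
The proof in \cite{BH} sets the multiplier of the budget constraint to zero, which
presumes that $C$ is large enough. We state this as $\|\beta^*\|_1\le C$. Without
it, claim~3 can fail even for noiseless data (Example~1).

\paragraph{Truncation.}
Lemma~5 of \cite{BH} takes $r$ sufficiently large. As used there, this means
$\pb^2\tau\le(1-\alpha/2)\lambda/20$, which implies our condition when
$\alpha\ge2/11$. For small $\alpha$ that requirement is too weak, and the factor
$\alpha$ in \eqref{eq:large} is necessary (Example~2a).

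\paragraph{Accuracy.}
Section~3.4 of \cite{BH} also defines $\epsilon$ in terms of $\lambda$. Its formula
is of order $\pb d\lambda/\Cm$, because it counts $d$ active coefficients rather
than $rd$. The factor $r$ is necessary (Example~1), and \eqref{eq:N} already
accounts for it. One could instead take $S$ to be the support of $\beta^*$ and
assume $|S|\le d$. Our proof then applies with $rd$ replaced by $d$. It gives
accuracy $3\pb d\lambda/\Cm$ and $\|h\|_\infty<\Delta$, so coefficients of
magnitude above $\Delta$ keep their signs.

\paragraph{The hidden constant.}
The hypothesis $\lambda>g$, combined with the formula for $\epsilon$ in \cite{BH},
already forces the factor $\pb^2/\Cm^2$ in the sample size. Dependence on $\alpha$
is present in their Lemma~3. It cannot be removed: \emph{if the constant in front of
\eqref{eq:NBH} is required to be independent of $\alpha$, or to stay bounded as
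$\delta\to0$, the original statement is false} (Example~2b). The reason is that $g$
stays bounded as $\alpha\to0$. This traces to an extra factor $2/N$ on the
subgradient term in equations (18) and (19) of \cite{BH}. For $\alpha\ge2/3$ the
difficulty disappears, since $\lambda>g$ alone makes \eqref{eq:prob} at most
$2rn^2/(n-d)^6$.

\section{Conclusion}
The recovery guarantees for \eqref{eq:prog} follow from two comparisons on the
single event \eqref{eq:event}. Comparing a minimizer with its substitute $\beta'$
excludes false edges. Comparing it with $\beta^*$ retains the true edges and bounds
the payoff error. For fixed $\alpha$ and $\pb/\Cm$, a sample of size
$O(\pb^2\sigma^2C^2r^2d^2\epsilon^{-2}\log(rn))$ suffices.

\appendix
\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
\begin{proof}
Write $e=b+w$ as in \eqref{eq:linear}. Since $|b_t|\le\pb\tau$, Cauchy--Schwarz and
\eqref{eq:large} give $|\ip{b}{v}|\le\pb^2\tau\le\alpha\lambda/4$.

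The series $\ip{w}{v}=\sum_{t,j,k}(v_t\beta^*_{ijk}/N)\gamma_{tjk}$ converges almost
surely, because its weights are absolutely summable and
$\mathbb{E}|\gamma_{tjk}|\le\sigma$. By independence and Fatou's lemma, it is
sub-Gaussian with variance proxy
\[
\frac{\sigma^2\|v\|_N^2}{N}\sum_{j\in S_i}\sum_{k\ge1}(\beta^*_{ijk})^2
\le\frac{\sigma^2\pb^2(C^2+\tau^2)}{N}
\le\frac{33\,\sigma^2\pb^2C^2}{32N}=:\nu ,
\]
where we used \eqref{eq:large} and \eqref{eq:tau}. The Chernoff bound gives
$\Pr(|\ip{w}{v}|\ge\alpha\lambda/4)\le2\exp(-\alpha^2\lambda^2/(32\nu))$, and the
lemma follows.
\end{proof}

\section{Examples - Necessity of the Explicit Conditions}\label{app:ex}
In both examples, actions lie in $[-\frac12,\frac12]$. We use the real Fourier basis
of the square, suitably ordered, so $\pb=\sqrt2$. Player~1 has the single
in-neighbor~2, and all other payoffs are zero. No payoff depends on the player's own
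action, so every joint action is a Nash equilibrium. We will have $d=\Cm=1$, and all
retained coefficients of the edge will equal $1$. The minimum weight assumption of
\cite{BH} then holds whenever $\lambda<1/6$, which we assume.

\paragraph{Example 1 (budget and accuracy).}
Let $n=2$, with no noise. Let $\psi_k(x_i,x_j)=\sqrt2\cos(2\pi kx_j)$ for $k\le r$,
and $u_1=\sum_{k\le r}\psi_k(x_1,x_2)$. Take $x_2^t=t/N-\frac12$ with $N>2r$. Then
$H$ is the identity, $g=0$, and
\[
F(\beta)=\sum_{k\le r}\big((1-\beta_k)^2+\lambda|\beta_k|\big).
\]
If $C<r=\|\beta^*\|_1$, every feasible vector has payoff error at least $\pb(r-C)$
at $x_2=0$, whatever $\lambda$ and $N$ are. If $C\ge r$, then
$\bh_k=1-\lambda/2$ for every $k$, and the error at $x_2=0$ is $\pb r\lambda/2$.

\paragraph{Example 2 (dependence on $\alpha$ and $\delta$).}
Let $n\ge3$, $r=1$ and $C=2$, with standard Gaussian noise. Let
$\psi_1=\sqrt2\cos(2\pi x_j)$, $\psi_2=\sqrt2\sin(2\pi x_j)$ and
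$u_1=\psi_1(x_1,x_2)+\tau\psi_2(x_1,x_2)$. Let $N\ge n$ be a power of two, and take
mutually orthogonal vectors $\one,s_3,\dots,s_n\in\{\pm1\}^N$ from a Hadamard
matrix. Since $r=1$, we index columns by players. Give player~2 the actions $s_3/8$.
Choose the actions of each player $j\ge3$ so that $\Psi_j=(1-\alpha)\one+s_j/3$,
which is possible because $4/3<\sqrt2$. Then
\[
\Psi_2=\one,\qquad y=\one+\tau s_3+w,
\]
and Assumptions \ref{as:pd} and \ref{as:inc} hold. The variables
$\xi_2=\ip{w}{\one}$ and $\xi_j=\ip{w}{s_j}$, $j\ge3$, are independent centered
Gaussians of variance $(1+\tau^2)/N$.

Suppose that $|\xi_2|<\frac12$ and that a minimizer satisfies claim~1. Minimizing
over the one remaining coordinate gives $\bh_2=1+\xi_2-\lambda/2\in(0,2)$, so the
budget is slack. Raising coordinate $j\ge3$ from zero to a small $\theta>0$ then
changes $F$ by $\theta\big(\alpha\lambda-\frac23\ip{y}{s_j}\big)+O(\theta^2)$.
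Consequently, claim~1 fails whenever
\begin{equation}\label{eq:fail}
|\xi_2|<\tfrac12\qquad\text{and}\qquad
\max_{j\ge3}\ip{y}{s_j}>\tfrac32\alpha\lambda .
\end{equation}

(a) Fix $\lambda$ and take $\tau=2\alpha\lambda$. For $\alpha\le1/100$, this meets
the truncation requirement of \cite{BH}. Since $\ip{y}{s_3}=\tau+\xi_3$, the event
\eqref{eq:fail} has probability tending to one as $N\to\infty$.

(b) Take $\tau=0$ and any $\delta\in(0,1]$, so that
$g=\frac{40}{1-\alpha/2}\sqrt{\log(n-1)/N}$. Fix $M\ge2$, and put $\lambda=Mg$ and
$\alpha=1/(50M)$. Then $\lambda<1/6$ for large $n$, and
\[
\tfrac32\alpha\lambda\le1.21\sqrt{\log(n-1)/N}.
\]
The maximum of $n-2$ independent standard Gaussians is $(1+o(1))\sqrt{2\log n}$ in
probability. Hence \eqref{eq:fail} has probability tending to one as $n\to\infty$,
uniformly in $N$. Yet $\lambda>g$, and $\epsilon\ge\lambda$ under either definition
of $\epsilon$, so $N$ is at least $M^2/\delta$ times the quantity \eqref{eq:NBH}.
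Letting $M$ grow rules out a constant independent of $\alpha$. Letting $\delta$
shrink rules out a constant that stays bounded as $\delta\to0$.

\end{document}
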